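# The price of reliability in a Principal–Agent model of capacity remuneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a capacity payment can push security of supply in the principal–agent model of Alasseur, Farhat and Saguan. In this model utilities are exponential, construction costs are quadratic, and capacity and demand are counted up to a fixed cap. We start from a positive margin below the cap, allow arbitrarily large construction rates, and study the least certainty-equivalent cost $\Pi(\varepsilon)$ of inducing a loss of load expectation of at most $\varepsilon$. There is an explicit critical value $\eta^\star\in(0,\infty]$ of the consumer's risk aversion $\eta_P$. Below it, $\Pi$ is bounded. Above it, $\Pi(\varepsilon)\sim(1/\eta^\star-1/\eta_P)\log(1/\varepsilon)$: the lower bound holds for all contracts, and explicit contracts match it. At the threshold, under a nondegeneracy condition, $\Pi(\varepsilon)$ has exact order $\sqrt{\log(1/\varepsilon)}$. When $\eta^\star$ is finite, it is strictly smaller than its first-best counterpart, so moral hazard alone can make the price of reliability unbounded.

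**Key words.** Capacity remuneration mechanism, loss of load expectation, principal–agent problem, risk-sensitive control.

## 1 Introduction

Regulators usually express security of supply as a limit on the expected duration of shortages, the *Loss of Load Expectation* (LoLE). A capacity remuneration mechanism pays producers to invest enough to meet this limit. Since investment and maintenance are hard to observe, the payment must depend on realized capacity and demand. Both parties then bear financial risk, and this risk is part of the cost of a tighter standard.

Alasseur, Farhat and Saguan [2] model the situation as a continuous-time principal–agent problem, using the methods of [7, 12, 18]. They characterize the optimal payment when consumers have a given disutility for shortage. They then adjust this disutility numerically until the LoLE falls below three hours per year. This leaves open what a prescribed level of reliability must cost, and whether another contract could deliver a much higher level at a comparable price.

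Related contracting models have been developed for renewable investment [1] and for projects which end when a Brownian state reaches a boundary [4]. Reliability metrics for power systems are compared in [3]. In stochastic control, confining a diffusion to a domain with finite expected cost is a classical problem [14], revisited recently in [8, 16]. The closest work known to us is that of Lefebvre [15], who also considers a risk-sensitive version of the confinement problem. Small-noise limits of risk-sensitive exit problems are studied in [6, 9]. It has been known since [13, 19] that an exponential criterion with quadratic costs can become infinite beyond a critical risk aversion. To our knowledge, this literature does not give the cost of a small shortage target at or beyond such a threshold.

In this work we compute that cost asymptotically in the model of [2]. Let $\Pi(\varepsilon)$ be the consumer's least certainty-equivalent cost of obtaining a LoLE of at most $\varepsilon$, over all contracts and all bounds on the construction rate. For a system which starts with a positive margin, below the cap used in [2] to truncate capacity and demand, we prove that

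$$\lim_{\varepsilon\to0}\frac{\Pi(\varepsilon)}{\log(1/\varepsilon)}=\Big(\frac1{\eta^\star}-\frac1{\eta_P}\Big)^+ .$$

The threshold $\eta^\star$ is determined by a one-dimensional integral, which compares the distances of the initial capacity and of the initial demand from the cap. Under a nondegeneracy condition, we also bound the error term and find the exact order of $\Pi$ at the threshold and just below it. The same results hold with observable investment, which allows us to isolate the effect of moral hazard. The proofs use explicit test functions and need no regularity of the value function.

Section 2 presents the model and the results. Section 3 evaluates the threshold for the French calibration of [2], and Section 4 concludes. All proofs are in the Appendix.

## 2 The model

### 2.1 State variables and control

Fix a horizon $T>0$. Let $X=(X^C,X^D)$ denote available capacity and demand, and let $\mathbb F$ be the completed filtration of $X$. Given finite bounds $\alpha_{min}<0<\alpha_{max}$, a *control* is a predictable process $\alpha$ with values in $[\alpha_{min},\alpha_{max}]$. By Girsanov's theorem it induces a law $\mathbb P^\alpha$ under which

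$$dX^C_t=\alpha_tX^C_t\,dt+\sigma_CX^C_t\,dW^{C,\alpha}_t,\qquad d\log X^D_t=\mu^D(m^D-\log X^D_t)\,dt+\sigma_D\,dW^D_t .$$

Here $W^\alpha=(W^{C,\alpha},W^D)$ is a standard two-dimensional Brownian motion and $\sigma_C,\sigma_D,\mu^D>0$.

As in [2], capacity and demand enter the payoffs through $\underline x:=x\wedge x_\infty$, where $x_\infty$ is a fixed cap. We assume throughout that

$$0<x_0^D<x_0^C<x_\infty .$$

The shortage region and the LoLE, measured as a fraction of time, are

$$\mathcal S:=\{x:\underline x^C<\underline x^D\},\qquad L(\alpha):=\frac1T\,\mathbb E^\alpha\int_0^T\mathbf 1_{\mathcal S}(X_t)\,dt .$$

### 2.2 Producer's problem

The producer receives the bounded spot payment

$$S_T=\int_0^T\beta_0e^{-\beta_1(\underline X^C_t-\underline X^D_t)}(\underline X^C_t\wedge\underline X^D_t)\,dt$$

and pays the running cost

$$c^A(x,\alpha)=a\underline x^C+b(\underline x^C\wedge\underline x^D)+\kappa_1\alpha\underline x^C+\tfrac{\kappa_2}2(\alpha\underline x^C)^2 .$$

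All these constants are positive. Let $\eta_A,\eta_P>0$ be the risk aversions of the producer and the consumer. A *contract* is an $\mathcal F_T$-measurable $\xi$ such that $\sup_\alpha\mathbb E^\alpha e^{q|\xi|}<\infty$ for some $q>\eta_A\vee\eta_P$. The producer's utility is

$$J^A(\xi,\alpha)=-\mathbb E^\alpha\exp\Big(-\eta_A\Big(\xi+S_T-\int_0^Tc^A(X_t,\alpha_t)\,dt\Big)\Big).$$

Fix a reservation level $\mathcal R\ge0$. A pair $(\xi,\alpha)$ is *acceptable* if $J^A(\xi,\alpha)\ge-e^{-\eta_A\mathcal R}$. It is *incentive compatible* if $\alpha$ maximizes $J^A(\xi,\cdot)$.

### 2.3 Consumer's problem

The consumer's running benefit is $c^P(x)=\theta(\underline x^C\wedge\underline x^D)-k(\underline x^D-\underline x^C)^+$, with $\theta,k\ge0$ fixed. The criterion of [2] amounts to minimizing the certainty-equivalent net cost

$$\mathcal C(\xi,\alpha):=\frac1{\eta_P}\log\mathbb E^\alpha\exp\Big(\eta_P\Big(\xi+S_T-\int_0^Tc^P(X_t)\,dt\Big)\Big).$$

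For $\varepsilon\in(0,1)$, the *price of reliability* is

$$\Pi(\varepsilon):=\inf\{\mathcal C(\xi,\alpha):\ (\xi,\alpha)\text{ acceptable and incentive compatible},\ L(\alpha)\le\varepsilon\}.$$

The infimum also runs over the bounds $\alpha_{min},\alpha_{max}$, which [2] treats as arbitrarily large. Dropping incentive compatibility defines the first-best price $\Pi_{FB}(\varepsilon)$.

### 2.4 Critical risk aversion and the price of reliability

For $x\ge0$ and $\eta>0$, put $\bar\eta:=\eta_A\eta/(\eta_A+\eta)$ and

$$\rho(x,\eta):=\max_{z\in\mathbb R}\Big\{\frac{2z-z^2}{\kappa_2}-\sigma_C^2x^2\big(\eta_Az^2+\eta(1-z)^2\big)\Big\}
=\frac{\kappa_2^{-2}+\kappa_2^{-1}\eta\sigma_C^2x^2-\eta_A\eta\sigma_C^4x^4}{\kappa_2^{-1}+(\eta_A+\eta)\sigma_C^2x^2}.\tag{2.1}$$

For $\eta=\eta_P$, this is the capacity coefficient in the quadratic part of the Hamilton–Jacobi–Bellman equation of [2]. It is smooth, and strictly decreasing in both variables for $x>0$. When $\rho(x_\infty,\eta)>0$, define

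$$\Phi(\eta):=\log\frac{x_\infty}{x_0^D}-\sigma_D\sqrt{\bar\eta}\int_{x_0^C}^{x_\infty}\frac{dx}{\sqrt{\rho(x,\eta)}}.\tag{2.2}$$

We have $\Phi'<0$, and both $\rho(x_\infty,\eta)$ and $\Phi(\eta)$ are positive for small $\eta$. Hence there is $\eta^\star\in(0,\infty]$ such that

$$\{\eta>0:\ \rho(x_\infty,\eta)>0\text{ and }\Phi(\eta)>0\}=(0,\eta^\star).$$

We call the threshold *regular* if $\eta^\star<\infty$ and $\rho(x_\infty,\eta^\star)>0$. In that case $\eta^\star$ is a simple zero of $\Phi$.

**Theorem 2.1.** *Write $\ell=\log(1/\varepsilon)$.*

*(i) If $\eta_P<\eta^\star$, then $\Pi$ is bounded on $(0,1)$.*

*(ii) If $\eta_P\ge\eta^\star$, then $\Pi(\varepsilon)/\ell\to1/\eta^\star-1/\eta_P$ as $\varepsilon\to0$.*

*(iii) If the threshold is regular and $\eta_P>\eta^\star$, then*
$$\Pi(\varepsilon)=\Big(\frac1{\eta^\star}-\frac1{\eta_P}\Big)\ell+O(\sqrt\ell).$$

*(iv) If the threshold is regular, there are $B,\delta_0,\varepsilon_0>0$ such that, for all $\eta_P\in[\eta^\star-\delta_0,\eta^\star]$ and $\varepsilon\le\varepsilon_0$,*
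$$\frac1B\min\Big\{\frac1{\eta^\star-\eta_P},\sqrt\ell\Big\}\le\Pi(\varepsilon)\le B\min\Big\{\frac1{\eta^\star-\eta_P},\sqrt\ell\Big\}.$$
*In particular, $\Pi(\varepsilon)$ has exact order $\sqrt\ell$ when $\eta_P=\eta^\star$.*

*The same statements hold for $\Pi_{FB}$, with the threshold $\eta^\star_{FB}$ and its regularity defined by replacing $\rho$ with $\rho_{FB}(x,\eta):=1/\kappa_2-\bar\eta\sigma_C^2x^2$.*

The proof is completed in Appendix 5.6.

**Remark 2.2.**

(i) The mechanism can be described informally. A demand surge of fixed size in a short time $t$ has probability about $e^{-c/t}$, and building fast enough to follow it costs about $c'/t$. Under an exponential criterion these effects have the same order. The sign of $\Phi$ decides which one prevails on the way to the cap. The sign of $\rho(x_\infty,\eta)$ settles the same question for a sudden loss of capacity.

(ii) The threshold does not involve the spot price, the horizon, the mean reversion of demand, or $\theta$ and $k$.

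(iii) The lower bounds hold for every acceptable incentive compatible pair. They therefore cover contracts designed with any shortage penalty, as in [2], and contracts subject to further restrictions. They remain true if the LoLE counts all times at which $X^C<X^D$, since this set contains $\mathcal S$.

(iv) The matching contracts strengthen incentives as the state approaches a reserve curve above the shortage region. They stop defending this curve when an index of past and future costs leaves a prescribed interval. This happens with probability at most $\varepsilon$.

### 2.5 The cost of moral hazard

**Corollary 2.3.**

*(i) If $\eta^\star<\infty$, then $\eta^\star<\eta^\star_{FB}$. For $\eta_P$ strictly between these values, $\Pi_{FB}$ is bounded while $\Pi(\varepsilon)$ has order $\log(1/\varepsilon)$.*

*(ii) Let $N:=\eta_A\kappa_2\sigma_C^2x_\infty^2$. Suppose that $N>1$ and $\sigma_D\arccos(x_0^C/x_\infty)\le\sigma_C\log(x_\infty/x_0^D)$, which holds for all large $x_\infty$. Then*
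$$\frac1{\eta^\star_{FB}}=\frac{N-1}{\eta_A},\qquad\frac1{\eta^\star}=\frac{N(N-1)}{\eta_A}.$$

The proof is in Appendix 5.7. The cap, introduced in [2] as a technical device, thus matters for the price of reliability. For any fixed $\eta_P$, a large cap makes the price unbounded. The coefficient of $\log(1/\varepsilon)$ then grows like $x_\infty^2$ with observable investment, and like $x_\infty^4$ under moral hazard.

## 3 Numerical results and interpretations

We use the French calibration of [2], in GW, years and M€:

$$x_0=(90,60),\quad\sigma_C=0.1,\quad\sigma_D=0.86,\quad\eta_A=8.52\times10^{-5},\quad\eta_P=8.094\times10^{-6}.$$

We read the rule $\kappa_2=2\kappa_1$ of [2] in these units, which gives $\kappa_2=244.26$. A different reading of the units of $\kappa_2$ would change the figures. For illustration we take $x_\infty=100$, close to the record load reported in [2]. The integral in (2.2) is an arcsine in the first best, and we evaluate it by Simpson's rule under moral hazard.

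| | Observable investment | Moral hazard |
|---|---|---|
| $\Phi(\eta_P)$ | $0.11$ | $-0.19$ |
| Critical risk aversion | $1.26\times10^{-5}$ | $4.6\times10^{-6}$ |
| Price as $\varepsilon\to0$ | bounded | about $9.2\times10^4\log(1/\varepsilon)$ |
| Cap at which $\eta_P$ is critical | $103.6$ | $97.0$ |

Both thresholds are regular, and the calibrated $\eta_P$ lies between them. In this example the price of reliability is unbounded only because investment is hidden. These figures describe the limit $\varepsilon\to0$. They do not estimate the cost of the three-hour standard.

## 4 Conclusion

In the model of [2], whether every reliability target can be bought within a fixed certainty-equivalent budget depends on an explicit threshold. Above it, the logarithmic rate of Theorem 2.1 is attainable and no contract improves on it. The threshold can be raised by observing investment and, in the regular case, by starting with more capacity.

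Two questions remain open. When $\eta_P=\eta^\star$ and the threshold is not regular, we have only shown that $\Pi(\varepsilon)=o(\log(1/\varepsilon))$. At a regular threshold, we have found the order of $\Pi$ but not its leading constant. We also stress that the upper bounds use arbitrarily fast construction, whereas the lower bounds hold for every bound on the construction rate.

## 5 Appendix

We treat both problems together. In the first best, incentive compatibility is dropped and $\rho$ stands for $\rho_{FB}$. Expectations are under $\mathbb P^\alpha$ unless stated otherwise.

The letter $B$ denotes a positive constant which may change from line to line. It does not depend on $\varepsilon$, on the small parameter $\delta$, on the pair $(\xi,\alpha)$, or on $\alpha_{min},\alpha_{max}$.

### 5.1 Representation of contracts and first estimates

The next lemma is the standard reduction of [2, 7, 18]. We include the short proof.

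**Lemma 5.1.** *For every acceptable pair, there are $Y_0\ge\mathcal R$ and a predictable $\zeta=(\zeta^C,\zeta^D)$, with $\int_0^T|\zeta_t|^2dt<\infty$ a.s., such that*

$$\xi+S_T=Y_0+\int_0^T\Big(c^A(X_t,\alpha_t)+\frac{\eta_A}2|\zeta_t|^2\Big)dt+\int_0^T\zeta_t\cdot dW^\alpha_t.\tag{5.1}$$

*If the pair is incentive compatible, then, almost everywhere,*

$$\alpha_t=\alpha_{min}\vee\frac{\zeta^C_t/\sigma_C-\kappa_1\underline X^C_t}{\kappa_2(\underline X^C_t)^2}\wedge\alpha_{max}.\tag{5.2}$$

*Conversely, for a control $\alpha$ and a bounded predictable $\zeta$, formula (5.1) with $Y_0=\mathcal R$ defines an acceptable pair. It is incentive compatible if (5.2) holds.*

*Proof.* Consider the positive martingale closed by $\exp(-\eta_A(\xi+S_T-\int_0^Tc^A\,dt))$. By martingale representation it has the form $e^{-\eta_AY_0}\mathcal E(-\eta_A\int\zeta\cdot dW^\alpha)$. This gives (5.1) and $J^A(\xi,\alpha)=-e^{-\eta_AY_0}$.

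Put $H_t(y)=y\zeta^C_t/\sigma_C-c^A(X_t,y)$. For any control $\alpha'$,

$$J^A(\xi,\alpha')=-e^{-\eta_AY_0}\,\mathbb E^{\alpha'}\Big[\mathcal E\Big(-\eta_A\int\zeta\cdot dW^{\alpha'}\Big)_T\,e^{-\eta_A\int_0^T(H_t(\alpha'_t)-H_t(\alpha_t))dt}\Big].$$

The right side of (5.2) is the unique maximizer of $H_t$ on $[\alpha_{min},\alpha_{max}]$. The stochastic exponential has expectation at most one, so this maximizer strictly improves on $\alpha$ unless (5.2) holds.

If $\zeta$ is bounded, the stochastic exponential has expectation one, and $\xi$ has all exponential moments uniformly over controls. The converse follows from the same formula. ∎

Define the accumulated cost

$$K_t:=\int_0^t\Big(c^A(X_s,\alpha_s)-c^P(X_s)+\frac{\eta_A}2|\zeta_s|^2\Big)ds+\int_0^t\zeta_s\cdot dW^\alpha_s .$$

Then $\mathcal C=Y_0+\eta_P^{-1}\log\mathbb Ee^{\eta_PK_T}<\infty$. Our lower bounds rest on the weighted shortage time

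$$I_\eta:=\mathbb E\int_0^Te^{\eta K_t}\mathbf 1_{\mathcal S}(X_t)\,dt .$$

**Lemma 5.2.** *Let $B_0=\theta x_\infty+\kappa_1^2/(2\kappa_2)$. For every acceptable pair, $e^{-\eta_A(K_t+B_0t)}$ is a supermartingale. For $0<\eta<\eta_P$, the family $e^{\eta K_\tau}$, indexed by stopping times $\tau\le T$, is uniformly integrable, and*

$$\mathbb Ee^{\eta K_\tau}\le e^{\eta(\mathcal C+B_0T)},\qquad I_\eta\le Te^{\eta(\mathcal C+B_0T)}L(\alpha)^{1-\eta/\eta_P}.\tag{5.3}$$

*In particular, $\mathcal C\ge-B_0T$.*

*Proof.* The supermartingale property follows from $c^A-c^P\ge-B_0$. It gives $\mathbb E[e^{-\eta_A(K_T-K_\tau)}\mid\mathcal F_\tau]\le e^{\eta_AB_0T}$. Jensen's inequality for $y\mapsto y^{-\eta_P/\eta_A}$ then yields

$$e^{\eta_PK_\tau}\le e^{\eta_PB_0T}\,\mathbb E[e^{\eta_PK_T}\mid\mathcal F_\tau].$$

Since $Y_0\ge0$, we obtain $\mathbb Ee^{\eta_PK_\tau}\le e^{\eta_P(\mathcal C+B_0T)}$. This gives uniform integrability, and Hölder's inequality gives (5.3). The last claim is the case $\tau=0$. ∎

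### 5.2 The Hamiltonian and its null coordinates

Spatial derivatives are taken in logarithmic variables: $\partial_1=x^C\partial_{x^C}$ and $\partial_2=x^D\partial_{x^D}$. The uncontrolled generator is

$$\mathcal L=\tfrac12\sigma_C^2(\partial_1^2-\partial_1)+\tfrac12\sigma_D^2\partial_2^2+\mu^D(m^D-\log x^D)\partial_2 .$$

Fix $\eta>0$. For smooth $w(t,x)$, Itô's formula shows that $e^{\eta(K_t+w(t,X_t))}$ has drift $\eta e^{\eta(K+w)}\mathcal Gw$, where

$$\mathcal Gw=\partial_tw+\mathcal Lw+\alpha\,\partial_1w+c^A-c^P+\frac{\eta_A}2|\zeta|^2+\frac\eta2(\zeta^C+\sigma_C\partial_1w)^2+\frac\eta2(\zeta^D+\sigma_D\partial_2w)^2 .$$

Set

$$Q(w):=\frac{\bar\eta\sigma_D^2}2(\partial_2w)^2-\frac{\rho(\underline x^C,\eta)}{2(\underline x^C)^2}(\partial_1w)^2 .$$

**Lemma 5.3.** *On any region where $x^C$ is bounded away from zero, the following hold, with $B$ independent of $w$ and locally uniform in $\eta$.*

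*(i) For all $(\alpha,\zeta)$ satisfying (5.2), or all $(\alpha,\zeta)$ in the first best,*
$$\mathcal Gw\ge\partial_tw+\mathcal Lw+Q(w)-B(1+|\partial_1w|).$$

*(ii) There are continuous functions $\lambda_i$ of $\underline x^C$ such that the feedback*
$$\alpha=\lambda_1\partial_1w,\qquad\zeta=(\sigma_C\kappa_1\underline x^C+\lambda_2\partial_1w,\ \lambda_3\partial_2w)\tag{5.4}$$
*gives*
$$\mathcal Gw\le\partial_tw+\mathcal Lw+Q(w)+B(1+|\partial_1w|).$$
*Under moral hazard, this feedback satisfies (5.2) whenever $\alpha\in[\alpha_{min},\alpha_{max}]$.*

*Proof.* The terms in $\zeta^D$ have minimum $\frac12\bar\eta\sigma_D^2(\partial_2w)^2$, attained at $\zeta^D=-\eta\sigma_D\partial_2w/(\eta_A+\eta)$.

Put $p=-\partial_1w$, $\beta=\kappa_2(\underline x^C)^2$ and $z=\zeta^C/\sigma_C-\kappa_1\underline x^C$. The other terms of $\mathcal Gw-\partial_tw-\mathcal Lw$ add up to

$$h(\alpha,z)+O(1+|\alpha|+|z|+|p|),\qquad h(\alpha,z):=-\alpha p+\frac\beta2\alpha^2+\frac{\sigma_C^2}2\big(\eta_Az^2+\eta(z-p)^2\big).\tag{5.5}$$

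Let $h_*=-\rho(\underline x^C,\eta)p^2/(2(\underline x^C)^2)$. In the first best, $h_*$ is the minimum of $h$. Under moral hazard, (2.1) shows that it is the minimum of $h$ on the line $\beta\alpha=z$. In both cases the minimizer is linear in $p$, which proves (ii).

We claim that (5.2) implies $h\ge h_*$, even when a bound is active. Indeed, $\beta\alpha$ lies between $0$ and $z$, and by symmetry we may assume $p\ge0$. Then:

- if $z\le0$, we have $h(\alpha,z)\ge h(0,0)$;
- if $0\le z\le p$, we have $h(\alpha,z)\ge h(z/\beta,z)$;
- if $z\ge p$, we have $h(\alpha,z)\ge h(p/\beta,p)$.

All three comparison points lie on the line, so the claim holds.

Finally, $h\ge-\alpha p+\frac\beta2\alpha^2+\frac12\sigma_C^2\eta_Az^2$. Hence the whole sum in (5.5) exceeds $h_*$ when $|\alpha|+|z|\ge B'(1+|p|)$, for $B'$ large. Otherwise its error term is $O(1+|p|)$. This proves (i). ∎

Given a smooth positive function $r$ on $[0,x_\infty]$, introduce the coordinates

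$$u=u(x^C):=\sigma_D\sqrt{\bar\eta}\int_{x_\infty}^{x^C}\frac{dy}{\sqrt{r(y)}},\qquad v:=\log\frac{x^D}{x_\infty},\qquad\phi:=u-v,$$

and write $v_0=\log(x_0^D/x_\infty)$. If $r\ge\rho(\cdot,\eta)$, then for $x^C\le x_\infty$,

$$Q(w)\ge\tfrac12\bar\eta\sigma_D^2\,(w_v^2-w_u^2).\tag{5.6}$$

When $r=\rho(\cdot,\eta)$, equality holds, $Q(\phi)=0$, and $\phi(x_0)=\Phi(\eta)$. The curve $\phi=0$ passes through the corner $(x_\infty,x_\infty)$ of the shortage region.

### 5.3 Shortages below the critical curve

In this subsection and the next, $(\xi,\alpha)$ is any acceptable pair, incentive compatible in the case of moral hazard.

**Proposition 5.4.** *Let $0<\eta<\eta_P$, let $r\ge\rho(\cdot,\eta)$ be smooth and positive, and let $\delta\in(0,1]$. Let $\tau\le T/2$ be a stopping time. Let $A\in\mathcal F_\tau$ be an event on which $X^D_\tau<X^C_\tau<x_\infty$ and $\phi(X_\tau)\le-\delta$. Then*

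$$\mathbb E[e^{\eta K_\tau}\mathbf 1_A]\le e^{B/\delta}I_\eta .$$

*The constant does not depend on $\eta_P$. It is uniform when $\eta$, $1/\eta$, $r$, $1/r$ and $|r'|$ are bounded.*

*Proof.* **Step 1: the test function.** Put $u_-=u(0)<0$, $x_-=x_\infty e^{u_-}$ and $\gamma=2(1-u_-)/T$. For $x^C<x_\infty$, define

$$\varphi:=v-u-\frac\delta2-\gamma t,\qquad w:=-M\,\frac{2-u-v}{\varphi}\quad\text{on }\{\varphi>0\},$$

where $M\ge1$ is chosen below. Take a smooth cutoff $\chi(x)\in[0,1]$ which equals one on $\{x^C\ge x_-,\ v\le0\}$ and vanishes when $x^C\le x_-/2$ or $v\ge\delta/4$. We can arrange that $|\nabla\chi|^2+|\nabla^2\chi|\le B\delta^{-2}$. Set

$$\psi:=\chi^2e^{\eta w}\ \text{ on }\{x^C<x_\infty,\ \varphi>0\},\qquad\psi:=0\ \text{ elsewhere}.$$

Where $\psi>0$, we have $u_-<u<v<\delta/4$ and $u<-\delta/4$. Thus the spatial support of $\psi$ avoids $\{x^C=x_\infty\}$ and lies in a compact set independent of $\delta$. On this support, $1\le2-u-v\le B$ and $\varphi\le B$. It follows that $\psi$ is smooth and $0\le\psi\le1$. The choice of $\gamma$ gives $\psi(T/2,\cdot)=0$.

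**Step 2: outside the shortage region.** Suppose $\psi>0$ and $x\notin\mathcal S$. Since $x^C<x_\infty$, we have $x_-<x^D\le x^C<x_\infty$, so $\chi=1$ near $x$. Direct differentiation gives

$$w_v^2-w_u^2=\frac{4M^2(2-u-v)}{\varphi^3},\qquad 1+|\partial_tw|+|\mathcal Lw|+|\partial_1w|\le\frac{BM}{\varphi^3},$$

with $B$ independent of $M$. By Lemma 5.3(i) and (5.6),

$$\mathcal Gw\ge(2\bar\eta\sigma_D^2M^2-BM)\,\varphi^{-3}.$$

Fix $M$, independently of $\delta$, so that the right side is nonnegative.

**Step 3: inside the shortage region.** Where $\psi>0$, apply Lemma 5.3(i) to $\tilde w=\eta^{-1}\log\psi=w+2\eta^{-1}\log\chi$. This gives

$$\psi\,\mathcal G\tilde w\ge-B\psi\big(1+|\partial_t\tilde w|+|\nabla\tilde w|^2+|\nabla^2\tilde w|\big)\ge-B\delta^{-2}.$$

Here we used the boundedness of $\varphi^{-4}e^{\eta w}$ and the estimate $\chi^2(|\nabla\log\chi|^2+|\nabla^2\log\chi|)\le B\delta^{-2}$.

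**Step 4: conclusion.** At a zero of $\psi$ with $t>0$, its first derivatives vanish and its Hessian is nonnegative. The drift of $e^{\eta K}\psi$ is therefore nonnegative there. Together with Steps 2 and 3, this shows that

$$e^{\eta K_t}\psi(t-\tau,X_t)+B\delta^{-2}\int_\tau^te^{\eta K_s}\mathbf 1_{\mathcal S}(X_s)\,ds,\qquad\tau\le t\le\tau+T/2,$$

is a local submartingale. By Lemma 5.2 it is a true submartingale. Hence

$$\mathbb E[e^{\eta K_\tau}\psi(0,X_\tau)\mathbf 1_A]\le B\delta^{-2}I_\eta .$$

On $A$ we have $\varphi(0,X_\tau)\ge\delta/2$ and $\chi(X_\tau)=1$, so $\psi(0,X_\tau)\ge e^{-B/\delta}$. The result follows. ∎

### 5.4 A lower bound near the critical curve

When the state starts just above the curve, preventing it from crossing is itself expensive.

**Proposition 5.5.** *Suppose the threshold is regular. There are $B,\delta_1>0$, independent of $\eta_P$, such that, if $0<\delta\le\delta_1$ and $\eta:=\eta^\star-\delta<\eta_P$, then*

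$$e^{1/(B\delta)}\le Be^{\eta\mathcal C}\big(1+e^{B/\delta}L(\alpha)^{1-\eta/\eta_P}\big).\tag{5.7}$$

*Proof.* Take $r=\rho(\cdot,\eta)$. For small $\delta$, regularity gives $0<\phi(x_0)\le B_1\delta$, with $B_1$ fixed. Choose $a_0>0$ so that, for all small $\delta$, the box $\{|v-v_0|\le a_0,\ |\phi|\le a_0\}$ lies in a fixed compact subset of $\{0<x^D<x^C<x_\infty\}$.

Let $m>0$ and $t_0\in(0,T/2]$ be constants to be chosen. Let $\tau$ be the first time at which $\phi(X_t)\in\{-\delta,a_0\}$, or $|v(X_t)-v_0|=a_0$, or $t=t_0$. Define

$$F:=e^{-(\phi+t)/\delta},\qquad w:=\frac m\delta\Big(F-\frac{3(v-v_0)^2}{a_0^2}\Big).$$

Up to time $\tau$ we have $F<3$, and

$$w_u=-\frac{mF}{\delta^2},\qquad w_v=\frac{mF}{\delta^2}-\frac{6m(v-v_0)}{\delta a_0^2},\qquad w_v^2-w_u^2\ge-\frac{12m^2F}{a_0\delta^3}.$$

The part of $\mathcal Lw$ of order $\delta^{-3}$ is at least $\sigma_D^2mF/(2\delta^3)$. The rest of $\mathcal Lw$, together with $\partial_tw$ and $\partial_1w$, is $O(mF\delta^{-2}+m\delta^{-1})$. Lemma 5.3(i) and (5.6) give

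$$\mathcal Gw\ge\frac{mF}{\delta^3}\Big(\frac{\sigma_D^2}2-B_2m-B_2\delta\Big)-B_2\Big(1+\frac m\delta\Big),$$

where $B_2$ does not depend on $m$, $t_0$ or $\delta$. Choose

$$m=\frac{\sigma_D^2}{4B_2},\qquad t_0=\min\Big\{\frac T2,\frac{e^{-B_1}}{4B_2}\Big\}.$$

For $\delta\le m$ we get $\mathcal Gw\ge-2B_2m/\delta$. Also $w(0,x_0)\ge me^{-B_1}/\delta$. Optional stopping, justified by Lemma 5.2, yields

$$\mathbb E\,e^{\eta(K_\tau+w(\tau,X_\tau))}\ge\exp\Big(\frac{\eta me^{-B_1}}{2\delta}\Big).\tag{5.8}$$

Let $A=\{\phi(X_\tau)=-\delta\}$. On $A$ we have $w(\tau,X_\tau)\le3m/\delta$. Off $A$ there are two cases. If $|v(X_\tau)-v_0|=a_0$, then $w(\tau,X_\tau)\le0$. Otherwise $\phi(X_\tau)+\tau\ge\min\{a_0,t_0-\delta\}$, so $w(\tau,X_\tau)\le1$ for small $\delta$. The left side of (5.8) is therefore at most

$$e^\eta\,\mathbb Ee^{\eta K_\tau}+e^{3\eta m/\delta}\,\mathbb E[e^{\eta K_\tau}\mathbf 1_A].$$

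Proposition 5.4 and (5.3) now give (5.7). ∎

### 5.5 Construction of the contracts

We combine two known ideas: a barrier which blows up at a boundary, as in [14], and giving up a small set of expensive scenarios, as in quantile hedging [11]. The barrier must be adapted to the indefinite form $Q$, which reflects the game interpretation of risk-sensitive control [10, 13].

**Proposition 5.6.** *If $0<\eta<\eta^\star$ and $\eta\le\eta_P$, there is $B_\eta<\infty$ such that*

$$\Pi(\varepsilon)\le\Big(\frac1\eta-\frac1{\eta_P}\Big)\ell+B_\eta\qquad\text{for all }\varepsilon\in(0,1).$$

*If the threshold is regular, then $B_\eta\le B/(\eta^\star-\eta)$ for $\eta$ close to $\eta^\star$, with $B$ locally uniform in $\eta_P$.*

*Proof.* **Step 1: the reserve curve.** Choose $x_1>x_\infty$ with $\rho(x_1,\eta)>0$. Define $u$ on $[0,x_1]$ using $r=\rho(\cdot,\eta)$, and put $u_1=u(x_1)>0$.

The function $\Delta(y)=u(y)-\log(y/x_\infty)$ is convex in $\log y$, because $y/\sqrt{\rho(y,\eta)}$ is increasing. Moreover, $\Delta(x_\infty)=0$ and $\Delta(x_0^D)<\Phi(\eta)$. Choose $x_2\in(0,x_0^D)$ with $\Delta(x_2)<\Phi(\eta)$, and put

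$$v_2=\log(x_2/x_\infty),\qquad\vartheta=\Delta(x_2)^+,\qquad d=\Phi(\eta)-\vartheta>0 .$$

By convexity, $\Delta\le\vartheta$ on $[x_2,x_\infty]$. Therefore, for every $x^D>0$,

$$u(\underline x^D)\le\min\{0,\vartheta+\max(v,v_2)\}.$$

Let $j$ be the convolution of $v\mapsto\max(v,v_2)$ with a symmetric mollifier of radius $v_0-v_2$. Then $j\ge\max(v,v_2)$ and $j(v_0)=v_0$. The function $g_0=\min\{0,\vartheta+j\}$ is nondecreasing and $1$-Lipschitz, and $g_0''\le\sup j''$ in the sense of distributions.

Mollify $g_0$ at radius $h_0=\min\{d/4,u_1/4,1\}$ and add $h_0$. The resulting smooth bounded function $g$ satisfies $g_0\le g\le g_0+2h_0$. Hence

$$u(\underline x^D)\le g(v)\le\frac{u_1}2,\qquad0\le g'\le1,\qquad g''\le B,\qquad u(x_0^C)-g(v_0)\ge\frac d2.\tag{5.9}$$

Also $g\ge u(x_2)$, and $g'$ has compact support. Define

$$\mathcal D:=\{x^C\ge x_1\}\cup\{x^C<x_1,\ u>g(v)\}.$$

This open set contains $x_0$, does not meet $\mathcal S$, and lies in $\{x^C>x_2\}$.

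**Step 2: the barrier.** Put

$$n:=(u-g(v))e^{g(v)},\qquad n_0:=e^{\inf g}\min\{1,u_1/4\}.$$

Take a smooth nonincreasing $f:(0,\infty)\to[0,\infty)$ with $f(s)=1/s$ for $s\le n_0/2$ and $f(s)=0$ for $s\ge n_0$. Set $w=Mf(n)$, extended by zero for $x^C\ge x_1$. By (5.9), $w$ vanishes near $\{x^C=x_1\}$. It is smooth on $\mathcal D$ and tends to infinity on the boundary of $\mathcal D$.

On $\{0<n\le n_0\}$ we have $0<u-g\le1$, $n_u=e^g$ and $n_v=-g'e^g(1-u+g)$. Consequently,

$$n_v^2-n_u^2\le-e^gn,\qquad n_{vv}=-g''e^g(1-u+g)-(g')^2e^g(2-u+g)\ge-B .$$

The drift of $\log X^D$ is bounded on the support of $g'$, so $\mathcal Ln\ge-B$. Since $\rho(y,\eta)/y^2$ decreases on $(0,x_1]$, we also have $Q(w)\le\frac12\bar\eta\sigma_D^2(w_v^2-w_u^2)$. Using $f'\le0$ and Lemma 5.3(ii), the feedback (5.4) gives

$$\mathcal Gw\le B+BM\big(|f'(n)|+|f''(n)|\big)-B^{-1}M^2nf'(n)^2,$$

with $B$ independent of $M$. For $n\le n_0/2$, the right side is at most $B+(BM-B^{-1}M^2)n^{-3}$. Fixing $M$ large, we obtain a constant $B_3$ such that

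$$\mathcal Gw\le B_3\ \text{ on }\mathcal D,\qquad w\ge0,\qquad w(x_0)\le B_3/d.\tag{5.10}$$

Suppose the threshold is regular. At $\eta=\eta^\star$ we have $\Delta(x_0^D)<\Phi(\eta^\star)=0$. For $\eta$ near $\eta^\star$, we can therefore fix $x_1$ and $x_2$ with $\vartheta=0$. None of the bounds above deteriorates as $h_0\to0$. Thus $B_3$ is uniform in $\eta$, and $d=\Phi(\eta)\ge(\eta^\star-\eta)/B$.

**Step 3: the contract.** Put

$$\Gamma=w(x_0)+B_3T+\frac{\ell+\log2}\eta,\qquad\Gamma'=B_0T+\frac{\ell+\log2}{\eta_A}.$$

Use the feedback (5.4) until

$$\tau:=T\wedge\inf\{t:\ K_t+w(X_t)\ge\Gamma\ \text{ or }\ K_t\le-\Gamma'\}.$$

After $\tau$, use $\alpha=0$ and $\zeta=(\sigma_C\kappa_1\underline X^C,0)$.

These processes are functionals of $X$, since $dW^\alpha$ is computed from $dX$ and the prescribed $\alpha$. Up to $\tau$ we have $w(X_t)\le\Gamma+\Gamma'$. Hence the state stays in $\mathcal D$, $n$ stays bounded away from zero, and $\alpha$ and $\zeta$ are bounded. Choose $[\alpha_{min},\alpha_{max}]$ containing the range of $\alpha$. By Lemma 5.1, formula (5.1) with $Y_0=\mathcal R$ gives an acceptable pair, which is incentive compatible in the case of moral hazard.

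By (5.10), the process $e^{\eta(K_t+w(X_t)-B_3t)}$, stopped at $\tau$, is a nonnegative supermartingale. Apply the maximal inequality to it and to the supermartingale of Lemma 5.2. Each of the two stopping conditions has probability at most $\varepsilon/2$. No shortage occurs before $\tau$, so $L(\alpha)\le\varepsilon$.

After $\tau$, the coefficients of $K$ are bounded independently of $\varepsilon$. Since $w\ge0$ and $K_\tau+w(X_\tau)\le\Gamma$,

$$\mathbb Ee^{\eta_PK_T}\le B\,\mathbb Ee^{\eta_P(K_\tau+w(X_\tau))}\le Be^{(\eta_P-\eta)\Gamma}e^{\eta(w(x_0)+B_3T)}.$$

Taking logarithms gives $\mathcal C\le(1/\eta-1/\eta_P)\ell+w(x_0)+B$. The bounds on $w(x_0)$ and $d$ in Step 2 complete the proof. ∎

### 5.6 Proof of Theorem 2.1

**(i)** Apply Proposition 5.6 with $\eta=\eta_P$. Lemma 5.2 gives $\Pi\ge-B_0T$.

**(ii)** Letting $\varepsilon\to0$ and then $\eta\uparrow\eta^\star$ in Proposition 5.6 gives the upper limit. If $\eta_P=\eta^\star$, the lower limit follows from $\Pi\ge-B_0T$.

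Suppose $\eta_P>\eta^\star$, and take $\eta\in(\eta^\star,\eta_P)$ close to $\eta^\star$. We first choose $r$ so that $\phi(x_0)<0$.

- If the threshold is regular, take $r=\rho(\cdot,\eta)$. Then $\phi(x_0)=\Phi(\eta)<0$.
- Otherwise $\rho(x_\infty,\eta^\star)=0$, so $\rho(\cdot,\eta)<0$ near $x_\infty$. Take $r=\frac12(\rho+\sqrt{\rho^2+s})$ with $s>0$. As $s\downarrow0$, the integral $\int_{x_0^C}^{x_\infty}r^{-1/2}$ tends to infinity. Hence $\phi(x_0)<0$ for small $s$.

Apply Proposition 5.4 with $\tau=0$ and $\delta=\min\{1,|\phi(x_0)|\}$. It gives $I_\eta\ge e^{-B/\delta}$ for every pair in the definition of $\Pi(\varepsilon)$. By (5.3),

$$\Pi(\varepsilon)\ge\Big(\frac1\eta-\frac1{\eta_P}\Big)\ell-\frac B\delta.\tag{5.11}$$

Let $\varepsilon\to0$ and then $\eta\downarrow\eta^\star$.

**(iii)** In the regular case, the constant in (5.11) is uniform for $\eta$ near $\eta^\star$, and $\delta\ge(\eta-\eta^\star)/B$. Take $\eta=\eta^\star+\ell^{-1/2}$ in (5.11), and $\eta=\eta^\star-\ell^{-1/2}$ in Proposition 5.6.

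**(iv)** Put $\delta_*=\max\{\eta^\star-\eta_P,\ell^{-1/2}\}$. We must show that $\Pi(\varepsilon)$ has order $1/\delta_*$.

For the upper bound, take $\eta=\eta^\star-\delta_*$ in Proposition 5.6. The term $(1/\eta-1/\eta_P)\ell$ vanishes if $\delta_*=\eta^\star-\eta_P$. Otherwise it is at most $B\sqrt\ell=B/\delta_*$.

For the lower bound, let $B$ be the constant in (5.7). Take $\delta=A_0\delta_*$, where $A_0\ge2$ and $A_0^2\ge2\eta^\star B$. For $\eta=\eta^\star-\delta$ we have $\eta_P-\eta\ge\delta/2$ and $\delta^2\ell\ge A_0^2$. Thus

$$\Big(1-\frac\eta{\eta_P}\Big)\ell\ge\frac{\delta\ell}{2\eta^\star}\ge\frac B\delta .$$

If $\delta_0$ and $\varepsilon_0$ are small, then $\delta\le\delta_1$, and (5.7) gives $e^{1/(B\delta)}\le2Be^{\eta\mathcal C}$ whenever $L(\alpha)\le\varepsilon$. After decreasing $\delta_0$ and $\varepsilon_0$ if necessary, this implies $\mathcal C\ge1/(2B\eta^\star A_0\delta_*)$. ∎

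### 5.7 Proof of Corollary 2.3

**(i)** In (2.1), the term $2z-z^2$ attains its maximum $1$ only at $z=1$. The term $\eta_Az^2+\eta(1-z)^2$ attains its minimum $\bar\eta$ only at $z=\eta/(\eta_A+\eta)$. Hence $\rho<\rho_{FB}$ for $x>0$.

By continuity, $\rho(x_\infty,\eta^\star)\ge0$. By monotone convergence, the expression (2.2) is nonnegative at $\eta^\star$. Both quantities become strictly positive when $\rho$ is replaced with $\rho_{FB}$. Thus $\eta^\star<\eta^\star_{FB}$, and Theorem 2.1 gives the rest.

**(ii)** In the first best, take $\eta_0=\eta_A/(N-1)$. Then $\bar\eta_0=\eta_A/N$ and

$$\rho_{FB}(x,\eta_0)=\bar\eta_0\sigma_C^2(x_\infty^2-x^2).$$

Under moral hazard, take $\eta_0=\eta_A/(N(N-1))$, so that $\bar\eta_0=\eta_A/(N^2-N+1)$. For $y=x/x_\infty\in[0,1]$, formula (2.1) gives

$$\kappa_2\rho(x,\eta_0)=\frac{(1-y^2)(N-1+Ny^2)}{N-1+(N^2-N+1)y^2}\ge\frac{N(1-y^2)}{N^2-N+1}=\kappa_2\bar\eta_0\sigma_C^2(x_\infty^2-x^2).$$

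In both cases $\rho(x_\infty,\eta_0)=0$, and

$$\sigma_D\sqrt{\bar\eta_0}\int_{x_0^C}^{x_\infty}\frac{dx}{\sqrt{\rho(x,\eta_0)}}\le\frac{\sigma_D}{\sigma_C}\arccos\frac{x_0^C}{x_\infty}\le\log\frac{x_\infty}{x_0^D}.$$

Strict monotonicity gives $\rho(x_\infty,\eta)>0$ and $\Phi(\eta)>0$ for all $\eta<\eta_0$. The threshold is therefore $\eta_0$ in each case. ∎
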